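\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Prob}{{\mathbf P}}

\begin{document}

\title{A one-cycle proof of the stability criterion
for the Chernova--Foss--Kim polling system}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short and complete proof of the stability criterion of
Chernova, Foss and Kim for a two-queue polling system with Poisson
inputs, exponential travel times, exhaustive service at one queue and
an adaptive service limit at the other. The length of the limited
queue plus a suitable multiple of the current limit has the same mean
increment per cycle in all but finitely many states. Sufficiency and
necessity, including the critical case, both follow from this
identity. The service times need only have finite means.
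\end{abstract}

\section{Introduction}

In a polling system, one server attends to several queues in turn.
Whether such a system is stable can often be decided from the means of
the primitive random variables, for instance by the fluid limits of
Rybko and Stolyar (1992) and Dai (1995). Adaptive service rules behave
differently. Chernova et al.\ (2012a) found numerical evidence of this
in a model with three queues. For a model with two queues, Chernova et
al.\ (2012b) obtained the exact stability region, and it involves the
Laplace transform of a service time.

Their argument, the only one for this theorem that we know of, starts
with a saturated system and computes its mean regeneration time by
summing over a random number of cycles. The remaining steps are given
in outline. For sufficiency, the drift of the real system over a
regeneration period is approximated by the saturated drift as the
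queue length tends to infinity. For necessity, the real system is
coupled with a random walk whose drift may be zero.

In this note, we prove the same theorem by looking at a {\it single}
cycle. We observe the system when the server {\it leaves} the
exhaustively served station. The state then consists of one queue
length and a limit with at most two values. Outside a finite set, both
coordinates have mean increments that are affine in the limit, so a
linear combination of them has constant drift. The sign of this
constant settles both directions. No saturated system, regeneration
period, approximation of drifts or coupling is needed.

The reduction to two types of cycle and the probabilities of moving
between them come from Chernova et al.\ (2012b). Equalising drifts by
a phase-dependent shift is a familiar device for random walks on a
half-strip; see Fayolle et al.\ (1995, Section~3.1) for such walks and
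Lo and Wade (2015) for the shift. Related drift conditions appear in
Neuts (1989) and Latouche and Taylor (2003). Our use of bounded
downward jumps in the necessity part goes back to Kaplan (1979); see
also Sennott et al.\ (1983). We do not invoke the results of these
works. The proof relies only on the mean of an $M/G/1$ busy period and
on two textbook facts about Markov chains, stated below.

\section{The Model and the Stability Criterion}

Station $i=1,2$ has a Poisson input of rate $\lambda_i>0$ and i.i.d.\
service times with distribution function $B_i$ and mean
$b_i\in(0,\infty)$. One server alternates between the stations, and
each trip takes an exponential time with mean $\gamma>0$. All
interarrival, service and travel times are independent. At time $0$
the server arrives at station 2, and the initial queues are finite.

The server stays at station 2 until it is empty. At station 1 it stays
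until the queue is empty or the number of services in this visit
reaches the current {\it limit}. The limit is $m+1$ if station 2 was
empty when the server last arrived there, and $1$ otherwise. Here
$m\ge0$ is a fixed integer. As in Chernova et al.\ (2012b), the
standing assumption is
\begin{equation}\label{rho}
\rho:=\lambda_2b_2<1 .
\end{equation}
Thus an $M/G/1$ busy period started by one customer at station 2 has
mean $b_2/(1-\rho)$.

We use the following facts about an irreducible aperiodic Markov chain
on a countable set; see Asmussen (2003, Chapter~I).
\begin{itemize}
\item[(A)] If the chain is positive recurrent, then its distribution
converges in total variation to a probability distribution, and every
state is reached from every other in finite mean time. Otherwise, the
probability of being in any given finite set tends to $0$.
\item[(B)] (Foster's criterion.) The chain is positive recurrent if
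there are $\varepsilon>0$ and a real function, bounded from below,
whose mean one-step increment is finite at every state and is at most
$-\varepsilon$ outside a finite set.
\end{itemize}

\subsection{Two Embedded Processes}

The theorem concerns $Z_n=(Q_{n,1},Q_{n,2})$, where $Q_{n,i}$ is the
queue length that the server finds on its $n$th arrival at station
$i$. Chernova et al.\ (2012b) treat $\{Z_n\}$ as a Markov chain. We
avoid relying on this, because one and the same trip contributes
arrivals to $Q_{n,1}$ and to $Q_{n+1,2}$. In agreement with (A), we
take positive recurrence of $\{Z_n\}$ to mean that $Z_n$ has a proper
limiting distribution. Everything below also holds, word for word, if
both queue lengths are read at the $n$th arrival at station 2. With
that convention $\{Z_n\}$ is an irreducible aperiodic Markov chain,
and positive recurrence has its usual meaning.

Now consider the $n$th departure of the server from station 2,
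counting visits of zero length. Let $X_n$ be the queue length at
station 1 at that moment, and let $K_n\in\{1,m+1\}$ be the limit for
the coming visit. A {\it cycle} will be the interval between two
successive departures. Since station 2 is empty at these moments and
the inputs are Poisson, $Y_n=(X_n,K_n)$ is a time-homogeneous Markov
chain. It is irreducible and aperiodic. Indeed, enough cycles without
arrivals lead from any state to $(0,m+1)$. From there, suitable
arrivals during the return trip lead to any state, including
$(0,m+1)$, in one cycle.

\begin{prop}\label{transfer}
If $\{Y_n\}$ is positive recurrent, then so is $\{Z_n\}$. Otherwise,
$Q_{n,1}\to\infty$ in probability, and $\{Z_n\}$ is not positive
recurrent.
\end{prop}

{\sc Proof.} The conditional distribution of $Z_{n+1}$ given $Y_n$
does not depend on $n$, so the first claim follows from (A). In the
other case (A) gives $X_n\to\infty$ in probability, and
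$Q_{n+1,1}\ge X_n-m-1$. \qed

\subsection{Drift of the Auxiliary Chain}

Write $\E_{x,k}$ for expectation when the chain starts from
$Y_0=(x,k)$, and put
$$
a=(1+\lambda_2\gamma)^{-2},\qquad
\beta=\int_0^\infty e^{-\lambda_2t}\,dB_1(t).
$$
Let $D$ be the time that the server spends away from station 2 in the
first cycle. It is at most the sum of two travel times and the next
$m+1$ service times at station 1, a sum that is independent of the
inputs. Hence the number of arrivals during $D$ has a finite mean. By
\eqref{rho}, so do the length of the ensuing visit to station 2 and
the number of arrivals during that visit. Thus $\E_{x,k}X_1<\infty$ at
every state.

Suppose that $x>m$. Then exactly $k$ customers are served at station
1, and $D$ is the sum of two travel times and $k$ service times. On
average, $\lambda_2\E D$ customers join station 2 during $D$, and each
generates a busy period there. So the mean length of the cycle is
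$$
c(k):=(2\gamma+kb_1)\Bigl(1+\frac{\lambda_2b_2}{1-\rho}\Bigr)
=\frac{2\gamma+kb_1}{1-\rho}.
$$
The length of this cycle is independent of the input to station 1,
whence
\begin{equation}\label{driftX}
\E_{x,k}X_1-x=\lambda_1c(k)-k=:g(k).
\end{equation}
We regard $c$ and $g$ as affine functions of a real variable, and
denote the slope of $g$ by $s$.

The server finds station 2 empty with probability
$\E e^{-\lambda_2D}=a\beta^k$. Therefore
\begin{equation}\label{driftK}
\E_{x,k}K_1-k=1+ma\beta^k-k=\alpha(\kappa-k),
\end{equation}
where
$$
\alpha=1+a\beta(1-\beta^m)>0,\qquad \kappa=1+\frac{ma\beta}{\alpha}.
$$
To check the last equality in \eqref{driftK}, note that both sides
equal $ma\beta$ at $k=1$ and $m(a\beta^{m+1}-1)$ at $k=m+1$.

Now set
$$
V(x,k)=x+\frac{s}{\alpha}\,k,\qquad
r=\frac{\kappa}{c(\kappa)}=\frac{\kappa(1-\rho)}{2\gamma+\kappa b_1}.
$$
Adding $s/\alpha$ times \eqref{driftK} to \eqref{driftX} eliminates
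$k$. For all $x>m$,
\begin{equation}\label{key}
\E_{x,k}V(Y_1)-V(x,k)=g(k)+s(\kappa-k)=g(\kappa)
=c(\kappa)(\lambda_1-r).
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}[Chernova et al., 2012b]\label{main}
Under \eqref{rho}, the sequence $\{Z_n\}$ is positive recurrent if and
only if
\begin{equation}\label{crit}
r>\lambda_1 .
\end{equation}
\end{theorem}

\noindent{\bf Remark.} With $\rho_0=\lambda_1b_1+\lambda_2b_2$,
inequality \eqref{crit} reads $2\gamma\lambda_1<(1-\rho_0)\kappa$, or
$$
2\gamma\lambda_1+\rho_0-1<
\frac{(1-\rho_0)\,m\,a\beta}{1+a\beta(1-\beta^m)} .
$$
This is condition (3) of Chernova et al.\ (2012b). Our $r$ also
coincides with theirs, though the proof does not use this. They define
it as $(\E\nu+m)/\E T$, where $\nu$ and $T$ are the number of cycles
and the time between successive arrivals at an empty station 2, when
queue 1 is infinite. The first of these cycles has limit $m+1$ and the
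others have limit $1$. So
$\E\nu=1+(1-a\beta^{m+1})/(a\beta)=\alpha/(a\beta)$, which gives
$\E\nu+m=\kappa\,\E\nu$. Whether a cycle is counted is known when it
begins, so $\E T=c(m+1)+(\E\nu-1)c(1)=c(\kappa)\,\E\nu$.

\medskip

{\sc Proof of Theorem \ref{main}.} By Proposition~\ref{transfer}, it is
enough to consider $\{Y_n\}$. Let $C=|s|(m+1)/\alpha$, so that
$|V(x,k)-x|\le C$ at all states.

{\it Sufficiency.} Let $r>\lambda_1$. The function $V$ is bounded from
below and has finite mean increments. By \eqref{key}, they equal a
negative constant outside the finite set $\{x\le m\}$. So (B) applies.

{\it Necessity.} Let $r\le\lambda_1$. Start the chain from $(x,1)$
with $x>m+2C$, and let $\tau=\inf\{n\ge0:X_n\le m\}$. At most $m+1$
customers leave station 1 in a cycle, so
\begin{equation}\label{down}
X_{n\wedge\tau}\le m+(m+1)(\tau-n)^+ .
\end{equation}
By \eqref{key}, the sequence $\E_{x,1}V(Y_{n\wedge\tau})$ is finite and
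non-decreasing. Hence, for every $n$,
$$
x-C\le \E_{x,1}V(Y_{n\wedge\tau})
\le C+m+(m+1)\,\E_{x,1}(\tau-n)^+ .
$$
If $\E_{x,1}\tau$ were finite, the last term would tend to $0$ as
$n\to\infty$, contradicting the choice of $x$. So
$\E_{x,1}\tau=\infty$, and by (A) the chain is not positive recurrent.
\qed

\medskip

We end with two comments on the parameters.

\medskip

\noindent{\bf Remark.}
(a) If \eqref{rho} fails, then the explicit formula for $r$ gives
$r\le0<\lambda_1$, and the system is indeed unstable. For $\rho>1$, a
visit to station 2 lasts forever with positive probability. For
$\rho=1$, the cycles are finite, so Proposition~\ref{transfer} remains
valid, but their mean is infinite. Then $\E_{x,1}X_1=\infty$ for
$x>m$, and \eqref{down} with $n=1$ gives $\E_{x,1}\tau=\infty$.

(b) Beyond its mean, $B_1$ enters the criterion through
$$
\kappa=1+\frac{m}{1+(a\beta)^{-1}-\beta^m}.
$$
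For $m\ge1$ this is strictly increasing in $\beta$, and hence so is
$r=(1-\rho)/(b_1+2\gamma/\kappa)$. This is the dependence on the
service-time distribution discovered by Chernova et al.\ (2012b).

\begin{thebibliography}{99}

\bibitem{As} S. Asmussen (2003). {\it Applied Probability and Queues},
2nd edition. Springer, New York.

\bibitem{CFKa} N. Chernova, S. Foss and B. Kim (2012a). On the
stability of a polling system with an adaptive service mechanism.
{\it Ann. Oper. Res.}, 198, 125--144.

\bibitem{CFKb} N. Chernova, S. Foss and B. Kim (2012b). A polling
system whose stability region depends on a whole distribution of
service times. arXiv:1205.6234.

\bibitem{Dai} J. G. Dai (1995). On positive Harris recurrence of
multiclass queueing networks: a unified approach via fluid limit
models. {\it Ann. Appl. Probab.}, 5, 49--77.

\bibitem{FMM} G. Fayolle, V. A. Malyshev and M. V. Menshikov (1995).
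{\it Topics in the Constructive Theory of Countable Markov Chains}.
Cambridge University Press.

\bibitem{Ka} M. Kaplan (1979). A sufficient condition for
nonergodicity of a Markov chain. {\it IEEE Trans. Inform. Theory}, 25,
470--471.

\bibitem{LT} G. Latouche and P. G. Taylor (2003). Drift conditions for
matrix-analytic models. {\it Math. Oper. Res.}, 28, 346--360.

\bibitem{LW} C. H. Lo and A. R. Wade (2015). Non-homogeneous random
walks on a half strip with generalized Lamperti drifts.
arXiv:1512.04242.

\bibitem{Ne} M. F. Neuts (1989). {\it Structured Stochastic Matrices
of M/G/1 Type and Their Applications}. Marcel Dekker, New York.

\bibitem{RS} A. N. Rybko and A. L. Stolyar (1992). Ergodicity of
stochastic processes describing the operation of open queueing
networks. {\it Problemy Peredachi Informatsii}, 28(3), 3--26.

\bibitem{SHT} L. I. Sennott, P. A. Humblet and R. L. Tweedie (1983).
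Mean drifts and the non-ergodicity of Markov chains.
{\it Oper. Res.}, 31, 783--789.

\end{thebibliography}

\end{document}
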